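\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\est}{\widehat{\Delta}}
\newcommand{\tp}{\tilde{\pi}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bias}{\operatorname{Bias}}

\title{A Short Proof of the Bias and Variance Expansion\\ for Kernel-Relaxed In-Sample TD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the kernel-relaxed importance resampling estimator that \citet{lee2024} introduced for off-policy evaluation of deterministic policies. Their main theorem expands its bias and variance in the kernel bandwidth. We give a short, self-contained proof. A single sum over pairs of transitions yields the exact second moment, with no variance decomposition and no divergent terms to cancel. The three expectations that remain are Gaussian averages, and one lemma expands them all. The proof recovers the constants and remainder orders of the theorem under conditions that the original derivation uses but its statement omits. Counterexamples show that the statement fails without such conditions, and that its variance remainder needs a correction for one-dimensional actions. We also prove the accompanying error bound for the Q-function without induction.
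\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) estimates the value of a target policy from data logged by a different policy. In-sample methods do so by resampling the logged transitions in proportion to their importance sampling (IS) ratios and applying temporal difference (TD) updates to the resampled batch \citep{schlegel2019}. For a deterministic target policy with continuous actions, these ratios vanish almost surely.

\citet{lee2024} resolve this by replacing the target policy with a Gaussian kernel of bandwidth $h$. Their method rests on their Theorem~1: with $n$ transitions and $d$ action dimensions, the estimated TD update has bias $h^2\mathbf b+\cO(h^4)$ and variance $v/(nh^d)+\cO(1/(nh^{d-2}))$, for explicit $\mathbf b$ and $v$. Their proof, the only one we know, splits the variance into two parts by the law of total variance. Evaluating the parts takes fifteen displayed equalities, in which two sums that diverge as $h\to0$ are isolated and canceled. Separate Taylor computations handle the bias and the variance.

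Our contribution is twofold. 1) We replace the variance computation with one identity, Eq.~\eqref{eq:pair}, and the Taylor computations with one lemma. The complete proof is Appendix~\ref{app:main}. It uses no result from the papers we cite, and it includes the control of remainders that the original leaves out. 2) We make the statement precise. Read literally, the printed theorem is false (Section~\ref{sec:examples}). We therefore state the conditions on regularity and batch size that its derivation relies on. Under them we obtain the printed conclusion for every $d\ge2$. For $d=1$ the bias is as printed, but the variance remainder must be $\cO(1/n)$ instead of $\cO(h/n)$.

\section{Related Work}

\textbf{Kernel relaxation for OPE}\quad
\citet{kallus2018} derived the bias and variance of a kernel IS estimator in contextual bandits by Taylor expansion, and \citet{lee2022} added a learned metric. These estimators involve no resampling. \citet{lee2024} carried the analysis over to resampled TD updates, and the expansions and error bound proved here are theirs. We also use Taylor's theorem. Reducing a squared Gaussian kernel to another Gaussian kernel is a standard device in density estimation; see, e.g., \citet{marron1992}.

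\medskip\noindent
\textbf{Moments of resampling estimators}\quad
\citet{schlegel2019} showed that multiplying by the average IS ratio removes the bias of resampling, and studied the variance by conditioning on the data. Organizing a second moment by whether two samples share an ancestor is an idea from particle filtering \citep{cerou2011,whiteley2018}. For bounded weights and updates, our Lemma~\ref{lem:pair} is the one-step case of the second-moment formula of \citet{whiteley2018}, who prove it through a doubly conditional particle system. The same exact variance can also be assembled from intermediate lines of \citet[Appendix~A.1]{lee2024}. We claim no novelty for the formula. Our point is that a direct proof of it takes a few lines and accounts for all the resampling in the theorem.

\medskip\noindent
\textbf{Bellman residual bounds}\quad
Bounding the distance to a fixed point by a one-step residual is classical in dynamic programming \citep{denardo1967,bertsekas2022}. We use that argument for Theorem~\ref{thm:error}.

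\section{Background}

Consider a Markov decision process with action space $\mathbb R^d$, transition kernel $P$, mean reward $R$, and discount factor $\gamma\in[0,1)$. The target policy $\tp$ is deterministic and has Q-function $Q^\pi$. The behavior policy has density $\mu(a|s)$. The data $\D=\{x_1,\dots,x_n\}$ are independent copies of a transition $x=(y,a')$, where $y=(s,a,r,s')$ and, given $y$, $a'\sim\mu(\cdot|s')$. The law of $y$ is arbitrary. Norms are Euclidean, and $\Var[X]:=\tr\operatorname{Cov}(X)=\E\|X\|^2-\|\E X\|^2$.

\subsection{In-sample TD learning}

Fix a Q-function $Q_\theta$ and a target network $Q_{\bar\theta}$. The semi-gradient of a transition is
\[
\Delta(x):=\big(r+\gamma Q_{\bar\theta}(s',a')-Q_\theta(s,a)\big)\nabla_\theta Q_\theta(s,a).
\]
For an offset $u\in\mathbb R^d$ from the target action, define two functions of $y$:
\[
f_u:=\Delta\big(y,\tp(s')+u\big),\qquad
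g_u:=\frac{\|f_u\|^2}{\mu(\tp(s')+u\,|\,s')}.
\]
The quantity to be estimated is the TD update vector $\Delta_{TD}:=\E f_0$.

\subsection{Kernel relaxation}

Let $K$ be the standard normal density on $\mathbb R^d$,\footnote{The kernel displayed by \citet{lee2024} lacks the factor $1/2$ in its exponent. Their proof uses $\int K=1$ and $\int K(z)zz^\top dz=I$, which is the normalization adopted here.} let $K_h(u):=h^{-d}K(u/h)$, and let $C(K):=\int K^2=(4\pi)^{-d/2}$. Throughout, $Z\sim N(0,I)$ is independent of $y$. The relaxed IS ratio is
\[
w(x):=\frac{K_h(a'-\tp(s'))}{\mu(a'|s')}.
\]
Write $w_i:=w(x_i)$ and $\bar w:=\frac1n\sum_iw_i$. Given $\D$, draw $\bar x_1,\dots,\bar x_k$ independently, choosing $x_i$ with probability $\rho_i:=w_i/(n\bar w)$. The estimator, denoted $\est^K_{IR}$ by \citet{lee2024}, and its bias are
\[
\est:=\frac{\bar w}{k}\sum_{j=1}^k\Delta(\bar x_j),\qquad \Bias[\est]:=\E\est-\Delta_{TD}.
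\]

\section{Bias and variance of kernel-relaxed in-sample TD learning}

\subsection{MSE derivation}

The first two assumptions are those of \citet{lee2024}. Since the Gaussian kernel has full support, the support condition reads as follows.

\begin{assumption}\label{as:support}
The density $\mu(\cdot|s')$ is positive on $\mathbb R^d$.
\end{assumption}

\begin{assumption}\label{as:diff}
The map $a'\mapsto Q_{\bar\theta}(s',a')$ has two derivatives.
\end{assumption}

The third spells out what their proof takes for granted: the variance exists, and the Taylor remainders have their usual orders after averaging over $y$.

\begin{assumption}\label{as:reg}
(a) For at least one bandwidth, $\E[(w+w^2)\|\Delta\|^2]<\infty$.

(b) At $u=0$, $f_u$ has a third-order Taylor polynomial $p^f_u$ and $g_u$ has a first-order Taylor polynomial $p^g_u$, both with integrable coefficients, and as $u\to0$,
\[
\E\|f_u-p^f_u\|=\cO(\|u\|^4),\qquad \E|g_u-p^g_u|=\cO(\|u\|^2),\qquad \E\|f_u\|^2=\cO(1).
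\]
\end{assumption}

Part (a) costs no generality, because without it the variance is infinite at every bandwidth for all $n\ge2$. Part (b) concerns only a neighborhood of the target action. Its three estimates correspond to the terms $\cO(h^4)$, $\cO(1/h^{d-2})$, and $\cO(1/k)$ in the original derivation. Neither the rewards nor the IS ratios need to be bounded. Appendix~\ref{app:assumption} proves the necessity of (a) and verifies both parts from derivative and growth bounds on $Q_{\bar\theta}$ and $1/\mu$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:support}--\ref{as:reg}, as $h\to0$ and uniformly in $n,k\ge1$,
\begin{align}
\Bias[\est]&=h^2\mathbf b+\cO(h^4),\label{eq:bias}\\
\Var[\est]&=\frac{v}{nh^d}+\cO\Big(\frac1{nh^{d-2}}\Big)+\cO\Big(\frac1n+\frac1k\Big),\label{eq:var}
\end{align}
where, with $\nabla^2_{a'}$ denoting the Laplacian in the action,
\begin{align*}
\mathbf b&:=\frac\gamma2\,\E\Big[\nabla^2_{a'}Q_{\bar\theta}(s',a')\big|_{a'=\tp(s')}\,\nabla_\theta Q_\theta(s,a)\Big],\\
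v&:=C(K)\,\E\bigg[\frac{\big(r+\gamma Q_{\bar\theta}(s',\tp(s'))-Q_\theta(s,a)\big)^2\,\|\nabla_\theta Q_\theta(s,a)\|^2}{\mu(\tp(s')|s')}\bigg].
\end{align*}
If $d\ge2$ and $k\ge c\,nh^{d-2}$ for a constant $c>0$, the last term of Eq.~\eqref{eq:var} can be deleted.
\end{theorem}

\citet{lee2024} take $k$ proportional to $n$ in the last step of their proof. This implies our condition on $k$, so for $d\ge2$ Theorem~\ref{thm:main} gives exactly their formulas.

The proof rests on the relation $\bar w\rho_i=w_i/n$. It turns $\E\|\est\|^2$ into an average over the $n^2$ ordered pairs of logged transitions. The $n$ diagonal pairs carry the weight $w^2$ and produce $v/(nh^d)$. Every other pair consists of two independent transitions, and its mean stays bounded as $h\to0$. Weighting by $w$ or by $w^2$ amounts to Gaussian smoothing, of width $h$ or $h/\sqrt2$, so one smoothing estimate finishes the argument (proof in Appendix~\ref{app:main}).

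Adding the squared norm of Eq.~\eqref{eq:bias} to Eq.~\eqref{eq:var} gives the mean squared error (MSE) from which \citet{lee2024} select the bandwidth.

\begin{corollary}
Under Assumptions~\ref{as:support}--\ref{as:reg}, if $d\ge2$ and $k\ge c\,nh^{d-2}$, then
\[
\E\|\est-\Delta_{TD}\|^2=h^4\|\mathbf b\|^2+\frac v{nh^d}+\cO(h^6)+\cO\Big(\frac1{nh^{d-2}}\Big).
\]
\end{corollary}

\subsection{Error bound analysis}

The second theorem of \citet{lee2024} measures how far the relaxation moves the Q-function. Let $A(s')$ be a symmetric positive definite metric with determinant one. Define
\[
TQ(s,a):=R(s,a)+\gamma\,\E\,Q(s',\tp(s')),\qquad
T_KQ(s,a):=R(s,a)+\gamma\,\E\,Q(s',\tp(s')+u),
\]
where $s'\sim P(\cdot|s,a)$ and, given $s'$, $u\sim N(0,h^2A(s')^{-1})$. As usual, we take $R$ and $Q$ bounded, so that both operators are $\gamma$-contractions in the supremum norm and $TQ^\pi=Q^\pi$. Write $Q_m:=T_K^mQ$, and let $H_m(s')$ be the Hessian of $Q_m(s',\cdot)$ at $\tp(s')$.

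\begin{assumption}\label{as:iter}
There is a constant $M$ such that, for all $m$, $s'$, and $u$, the value $Q_m(s',\tp(s')+u)$ differs from its third-order Taylor polynomial at $u=0$ by at most $M\|u\|^4$.
\end{assumption}

Uniformly bounded fourth derivatives suffice. The original statement asks only for bounded second derivatives, which do not give its $\cO(h^4)$ term (Section~\ref{sec:examples}).

\begin{theorem}\label{thm:error}
Under Assumption~\ref{as:iter}, $\|Q^\pi-\lim_m Q_m\|_\infty\le\gamma\xi/(1-\gamma)$, where
\[
\xi:=\sup_{m,s,a}\ \E_{s'\sim P(\cdot|s,a)}\Big[\frac{h^2}2\big|\tr\big(A(s')^{-1}H_m(s')\big)\big|+3Mh^4\big(\tr A(s')^{-1}\big)^2\Big].
\]
\end{theorem}

This is the original bound with its $h^4$ term made explicit. The proof applies the triangle inequality once at the fixed point, in place of an induction over iterates (proof in Appendix~\ref{app:error}).

\section{Examples}\label{sec:examples}

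The examples below show why we depart from the printed statements. Each has a single state, $\tp=0$, and $\gamma\in(0,1)$. For a twice differentiable $\psi$, take
\[
Q_\theta(a)=\theta+\theta^2\big(\psi(a)/\gamma-1\big),\qquad \theta=0,\quad\bar\theta=1,
\]
so that $\Delta(x)=r+\psi(a')$. Unless specified otherwise, $r=0$ and $\mu=N(0,I)$. Assumptions~\ref{as:support} and~\ref{as:diff} hold throughout. When $\psi\equiv1$ and $r=0$, we have $\est=\bar w$, so $\Var[\est]=(\E w^2-1)/n$ for every $k$.

\subsection{Regularity}

\textbf{Target network}\quad
For $\psi(a)=\|a\|^3$ we have $\mathbf b=0$, while the bias is $h^3\E\|Z\|^3$. Thus Eq.~\eqref{eq:bias} fails.

\medskip\noindent
\textbf{Behavior policy}\quad
Let $\psi\equiv1$. If $\mu(a)\propto e^{-\|a\|^4}$, then $\E w^2=\int K_h^2/\mu=\infty$ for every $h$. If $\mu(a)\propto e^{-\|a\|}$, then Eq.~\eqref{eq:gauss} gives
\[
\E w^2=vh^{-d}\,\E e^{h\|Z\|/\sqrt2}\ge vh^{-d}\big(1+h\,\E\|Z\|/\sqrt2\big).
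\]
For $d\ge2$ the variance remainder is then at least of order $1/(nh^{d-1})$.

\medskip\noindent
\textbf{Error bound}\quad
Let $R(a)=\|a\|^3e^{-\|a\|^2}$, $Q=0$, and $A=I$. For $m\ge1$, $Q_m$ is $R$ plus a constant. Hence all second derivatives are uniformly bounded and $H_m=0$, so the printed bound is $\cO(h^4)$. However, $Q^\pi=R$ and $\lim_mQ_m=R+\frac{\gamma}{1-\gamma}\E R(hZ)$, and the gap has order $h^3$.

\subsection{Action dimension and batch size}

These two examples also satisfy Assumption~\ref{as:reg}. They show that both $1/n$ and $1/k$ are needed in Eq.~\eqref{eq:var}.

\medskip\noindent
\textbf{One-dimensional actions}\quad
For $d=1$ and $\psi\equiv1$, we have $v=1/\sqrt2$ and $\E w^2=1/(h\sqrt{2-h^2})$ for $h<\sqrt2$. Therefore $\Var[\est]=v/(nh)-1/n+\cO(h/n)$, and the printed remainder $\cO(h/n)$ misses the term $-1/n$.

\medskip\noindent
\textbf{Fixed batch size}\quad
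Let $\psi\equiv0$, and let $r$ be the sign of the first coordinate of $a$. Lemma~\ref{lem:pair} gives $\Var[\est]\ge(n-1)/(nk)$. For fixed $k$ and $h$, this does not tend to zero as $n\to\infty$, whereas the printed expression does.

\section{Conclusion}

We derived the bias and variance expansion of \citet{lee2024} from one identity for pairs of transitions and one estimate for Gaussian averages. The identity is exact for every data size and batch size. It shows that a batch of order $nh^{d-2}$ already gives their variance formula when $d\ge2$, and that an additional term of order $1/n$ appears when $d=1$.

\appendix

\section{Derivations and proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\Delta_K:=\E[w\Delta]$, $S_1:=\E[w\|\Delta\|^2]$, and $S_2:=\E[w^2\|\Delta\|^2]$. By Assumption~\ref{as:support}, $\E w=\int K_h=1$.

\begin{lemma}[Exact moments]\label{lem:pair}
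If $S_1,S_2<\infty$, then $\E\est=\Delta_K$ and
\[
\Var[\est]=\frac{S_2-\|\Delta_K\|^2}{n}+\frac{n-1}{nk}\big(S_1-\|\Delta_K\|^2\big).
\]
\end{lemma}

\begin{proof}
Since $\bar w\rho_i=w_i/n$, we have $\E[\est\mid\D]=\frac1n\sum_iw_i\Delta(x_i)$, whose mean is $\Delta_K$. Of the $k^2$ ordered pairs of draws in $\|\est\|^2$, exactly $k$ repeat a draw, and the others are independent pairs given $\D$. Hence
\begin{equation}\label{eq:pair}
\E\big[\|\est\|^2\mid\D\big]=\frac1{n^2}\sum_{i,j=1}^n w_iw_j\Big[\tfrac1k\|\Delta(x_i)\|^2+\big(1-\tfrac1k\big)\Delta(x_i)^\top\Delta(x_j)\Big].
\end{equation}
Each of the $n$ summands with $i=j$ has mean $S_2$. By independence and $\E w=1$, each of the other $n(n-1)$ has mean $\|\Delta_K\|^2+(S_1-\|\Delta_K\|^2)/k$. Take expectations and subtract $\|\Delta_K\|^2$.
\end{proof}

\begin{lemma}[Gaussian averages]\label{lem:gauss}
Let $F_u$ be a scalar or vector function of $(y,u)$ with $\E\|F_{h_0Z}\|<\infty$ for some $h_0>0$. Let $p_u$ be a polynomial in $u$ of degree at most three whose coefficients are integrable functions of $y$. Suppose that $\varepsilon(u):=\E\|F_u-p_u\|=\cO(\|u\|^q)$ as $u\to0$, where $q\ge0$. Then $F_{hZ}$ is integrable for $h\le h_0$, and as $h\to0$,
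\[
\E F_{hZ}=\E p_0+\tfrac{h^2}2\,\E\big[\nabla_u^2p_u|_{u=0}\big]+\cO(h^q).
\]
\end{lemma}

\begin{proof}
Because $Z$ is symmetric with covariance $I$, the first two terms on the right sum to $\E p_{hZ}$. So it suffices to bound $\E\varepsilon(hZ)$. Choose $C,\delta>0$ with $\varepsilon(u)\le C\|u\|^q$ for $\|u\|\le\delta$. Outside this ball, bound the ratio $K_h/K_{h_0}$, which is nonincreasing in $\|u\|$, by its value at $\|u\|=\delta$. This gives
\[
\E\varepsilon(hZ)\le Ch^q\,\E\|Z\|^q+(h_0/h)^d\,e^{-\delta^2(h^{-2}-h_0^{-2})/2}\;\E\varepsilon(h_0Z)=\cO(h^q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Integrating over $a'\sim\mu(\cdot|s')$ removes one factor $1/\mu$ from $w$ or $w^2$. Since $K_h^2=C(K)h^{-d}K_{h/\sqrt2}$, we obtain
\begin{equation}\label{eq:gauss}
\Delta_K=\E f_{hZ},\qquad S_2=\frac{C(K)}{h^d}\,\E g_{hZ/\sqrt2},\qquad S_1=\E\|f_{hZ}\|^2.
\end{equation}
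By Assumption~\ref{as:reg}(a), the last two averages, and hence also the first, converge absolutely at some bandwidth. By Assumption~\ref{as:reg}(b), Lemma~\ref{lem:gauss} therefore applies with $(F,p,q)$ equal to $(f,p^f,4)$, $(g,p^g,2)$, and $(\|f\|^2,0,0)$. By definition, $\Delta_{TD}=\E f_0$, $\mathbf b=\frac12\E[\nabla_u^2f_u|_{u=0}]$, and $v=C(K)\E g_0$. Thus
\[
\Delta_K=\Delta_{TD}+h^2\mathbf b+\cO(h^4),\qquad S_2=\frac{v+\cO(h^2)}{h^d},\qquad S_1=\cO(1).
\]
None of these quantities depends on $n$ or $k$. Substituting them into Lemma~\ref{lem:pair} gives Eqs.~\eqref{eq:bias} and~\eqref{eq:var}. Finally, if $d\ge2$, $h\le1$, and $k\ge c\,nh^{d-2}$, then $1/n+1/k\le(1+1/c)/(nh^{d-2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}\label{app:error}

\begin{proof}
Average the Taylor expansion in Assumption~\ref{as:iter} over $u\sim N(0,\Sigma)$, where $\Sigma=h^2A(s')^{-1}$. The odd terms vanish, the quadratic term gives $\frac12\tr(\Sigma H_m(s'))$, and the remainder is at most
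\[
M\,\E\|u\|^4=M\big((\tr\Sigma)^2+2\tr(\Sigma^2)\big)\le3M(\tr\Sigma)^2
\]
in absolute value. Hence $\|TQ_m-T_KQ_m\|_\infty\le\gamma\xi$ for every $m$. The iterates $Q_m$ converge uniformly to the fixed point $Q_K$ of $T_K$, so $\|TQ_K-Q_K\|_\infty\le\gamma\xi$. Therefore
\[
\|Q^\pi-Q_K\|_\infty\le\|TQ^\pi-TQ_K\|_\infty+\|TQ_K-Q_K\|_\infty\le\gamma\|Q^\pi-Q_K\|_\infty+\gamma\xi,
\]
which rearranges to the claim.
\end{proof}

\subsection{Scope of Assumption~\ref{as:reg}}\label{app:assumption}

This subsection is not needed for the proofs above.

\medskip\noindent
\textbf{Necessity of part (a)}\quad
Eq.~\eqref{eq:pair} requires no integrability. Its inner-product terms add up to $(1-\frac1k)\|\frac1n\sum_iw_i\Delta(x_i)\|^2\ge0$. Dropping them gives
\[
\E\|\est\|^2\ge\frac{S_2+(n-1)S_1}{nk}.
\]
For $n\ge2$, finite variance thus forces $S_1+S_2<\infty$.

\medskip\noindent
\textbf{A sufficient condition}\quad
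Let $B:=(1+|r-Q_\theta(s,a)|)\,\|\nabla_\theta Q_\theta(s,a)\|$, and suppose that $\E B^2<\infty$. Regard $Q_{\bar\theta}$ and $1/\mu$ as functions of the offset $u$, and suppose that, uniformly in $s'$:
\begin{enumerate}
\item on a fixed ball around $u=0$, $Q_{\bar\theta}$ has bounded derivatives of orders $0$ to $4$, and $1/\mu$ has bounded derivatives of orders $0$ to $2$;
\item on $\mathbb R^d$, both $|Q_{\bar\theta}|$ and $1/\mu$ are at most $Ce^{\kappa\|u\|^2}$ for some constants $C,\kappa>0$.
\end{enumerate}
On the ball, $f_u$ and its derivatives up to order four are $\cO(B)$, while $g_u$ and its derivatives up to order two are $\cO(B^2)$. Taylor's theorem gives part (b). On all of $\mathbb R^d$, $\|f_u\|^2+g_u=\cO(B^2e^{3\kappa\|u\|^2})$, so Eq.~\eqref{eq:gauss} gives part (a) whenever $h^2<1/(6\kappa)$. The conditions on $\mu$ hold, for example, for a Gaussian behavior policy with fixed covariance whose mean stays within a bounded distance of the target action.

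\end{document}
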